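\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Order Optimal One-Shot Distributed Learning\\ without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one-shot distributed learning, each of $m$ machines observes $n$ i.i.d.\ convex loss functions on $[-1,1]^d$ and sends $B$ bits to a server, which estimates the minimizer of the expected loss. The Multi-Resolution Estimator (MRE) is order optimal when the losses have bounded and Lipschitz gradients. We remove both conditions. We assume only that the Lipschitz constant of a loss has a bounded second moment and that the expected loss grows quadratically around its minimizer. For fixed $d$ and $B\ge C_d\log(2mn)$, we show that the optimal error is
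\[
\tilde\Theta\Big(n^{-1/2}\max\big\{m^{-1/2},\,(mB)^{-1/D}\big\}\Big),\qquad D=\max\{d,(d+3)/2\}.
\]
For every $d\ne2$ this is the error of MRE, so smoothness is unnecessary. For $d=2$ the optimal exponent drops from $1/2$ to $2/5$. With uniformly Lipschitz losses, our algorithm regains the exponent $1/2$ whenever the expected loss is smooth at an interior minimizer.
\end{abstract}

\section{Introduction}
When data is spread over many devices, communication often limits what can be learned from it. The most restrictive protocols allow each device one short message and no feedback. The known optimal protocols of this kind require smooth losses. Many common losses are not smooth, including those of support vector machines, quantile regression, the geometric median, and $\ell_1$-regularized problems.

We work in the model of Sharifnassab, Salehkaleybar and Golestani \cite{SSG19}. Each of $m$ machines draws $n$ convex functions from an unknown distribution and sends a $B$-bit signal to a server. The server estimates the minimizer $\theta^*$ of the expected loss. With no differentiability assumption, we
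\begin{itemize}
\item[a)] give an algorithm with $O(\log mn)$ bits per signal and error $\tilde O(m^{-1/D}n^{-1/2})$, where $D=\max(d,2)$ for $d\ne2$ and $D=5/2$ for $d=2$, and extend it to all larger budgets (Theorem~\ref{th:upper});
\item[b)] prove that it is optimal up to logarithmic factors in every dimension, so that the rate of \cite{SSG19} survives the removal of smoothness exactly when $d\neq2$ (Theorem~\ref{th:lower}).
\end{itemize}

\subsection{Background}
Zhang, Duchi and Wainwright \cite{ZDW} showed that averaging the local minimizers has error $O(1/\sqrt{mn}+1/n)$ when the Hessians are Lipschitz. This bound does not vanish for fixed $n$. The MRE algorithm of \cite{SSG19} needs only bounded and Lipschitz gradients and a strongly convex expected loss. Theorem~1 of that paper bounds its error by
\begin{equation}\label{eq:old}
O\Big(\log^{1+5/\max(d,2)}(mn)\;m^{-1/\max(d,2)}\,n^{-1/2}\Big)
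\end{equation}
with probability $1-\exp(-\Omega(\log^2mn))$, using $O(\log mn)$ bits per signal. The journal version \cite{SSG21} shows that, for the same losses and $B\ge d\log mn$, the optimal error is $\tilde\Theta(n^{-1/2}\max\{m^{-1/2},(mB)^{-1/d}\})$. These two papers are the closest to ours. Their algorithms transmit differences of gradients at nearby grid points, and smoothness is what makes these differences small.

For Lipschitz losses that need not be convex, the same expression is the optimal \emph{excess loss} \cite{SSG24}. Under strong convexity, this bounds the distance to $\theta^*$ only by the square root of the expression. For quantile regression, averaging is efficient under regularity conditions when the number of machines is not too large \cite{VCC}, and further rounds of communication relax this restriction \cite{TBZ}. In high dimension, non-interactive convex learning can require exponentially many machines \cite{DF}. As in \cite{SSG19}, our interest is in fixed $d$ and arbitrarily large $m$.

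\subsection{Our contributions}
For $d\ne2$, we prove \eqref{eq:old} with a smaller power of the logarithm and under much weaker hypotheses. The losses may have kinks and heavy-tailed Lipschitz constants, strong convexity is replaced by quadratic growth, and $\theta^*$ may lie on the boundary. The dependence on the growth constant $\lambda$ is $1/\lambda$, which is optimal for $n\ge\lambda^{-2}$. For $d=2$, we show that \eqref{eq:old} is unattainable without smoothness, even for uniformly Lipschitz losses, and we determine the rate that replaces it. We also show that for such losses a local smoothness condition on the expected loss alone restores \eqref{eq:old} (Proposition~\ref{prop:plane}).

Two ideas are behind the algorithm. First, a machine can cap the slope of its empirical loss at about $n^{-1/2}$, and the average of the capped losses still identifies $\theta^*$. This preserves the factor $n^{-1/2}$ in the presence of kinks. Second, the machine can replace the cubes of MRE by ellipsoids on which its own function is nearly affine. A kink produces thin ellipsoids. We bound the number of ellipsoids weighted by their thinness, and sample them in proportion to this weight.

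Several ingredients are borrowed. Coarse localization followed by random multi-resolution corrections is the scheme of \cite{SSG19}. The capping operation is the classical Pasch--Hausdorff envelope. Abdelkader and Mount \cite{AM} blend affine approximations over a packing of Macbeath ellipsoids, and size-sensitive counts of Macbeath regions appear in \cite{AAFM}. Our ellipsoids come instead from a log-Laplace transform, whose self-concordance we take from \cite{BE} and whose use in volume estimates follows \cite{Kl}. The server uses the min-max median-of-means rule \cite{LL,LM}. The lower bound hides a biased coin among fair ones, as in \cite{Sh,SSG24}, and bounds the information about it by a sub-Gaussian argument as in \cite{BHO}.

\subsection{Outline}
Section~\ref{sec:def} states the model. Section~\ref{sec:main} contains the algorithm and the bounds, and Section~\ref{sec:disc} discusses limitations and open problems. The proofs are in the appendices.

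\section{Problem Definition}\label{sec:def}
Let $\Theta=[-1,1]^d$, and let $P$ be an unknown distribution over functions $f:\Theta\to\R$ with $\E|f(0)|<\infty$. Write $F(\theta)=\E_{f\sim P}[f(\theta)]$. Machine $i$ observes independent samples $f^i_1,\dots,f^i_n$ from $P$ and sends a signal $Y^i$ of at most $B$ bits. From $Y^1,\dots,Y^m$, the server computes an estimate $\hat\theta$. In our algorithm the machines are identical and use only private randomness. Our lower bound also allows distinct machines and shared randomness.

Let $\Gamma(f)$ be the Lipschitz constant of $f$ in the Euclidean norm.

\begin{assumption}\label{ass}
The distribution $P$ has the following properties.
\begin{itemize}
\item Almost every $f$ is convex, and $\E[\Gamma(f)^2]\le1$.
\item For a known $\lambda>0$ and some $\theta^*\in\Theta$, we have $F(\theta)\ge F(\theta^*)+\lambda\|\theta-\theta^*\|^2$ for all $\theta\in\Theta$.
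\end{itemize}
\end{assumption}
This is implied by Assumption~1 of \cite{SSG19}. Since $F$ is $1$-Lipschitz, $\lambda\le1$. We extend each $f$ to $\R^d$ by $\theta\mapsto\min_{y\in\Theta}\{f(y)+\Gamma(f)\|\theta-y\|\}$, which is convex and $\Gamma(f)$-Lipschitz.

Throughout, $C$ and $c$ are positive constants that depend only on $d$ and may change from line to line. The symbol $\log$ is the binary logarithm, and a tilde over $O$ or $\Theta$ hides powers of $\log(2mn)$. We write $\Ball(a,r)$ for a closed Euclidean ball, $\Ball=\Ball(0,1)$, and
\[
D=\max\{d,(d+3)/2\}.
\]

\section{Algorithms and Main Results}\label{sec:main}
We first explain how to describe one convex function by a short random signal. We then build the estimator from these signals and show that it is order optimal. The last subsection returns to $d=2$.

\subsection{Describing a convex function with $O(\log m)$ bits}\label{sec:code}
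Let $u:\R^d\to\R$ be convex and $1$-Lipschitz, with $u(0)=0$. Put $w(x)=u(x)+\|x\|^2/2$, and let $w^*(g)=\max_x\{\ip gx-w(x)\}$ be its conjugate. For integers $k,l\ge0$, define
\[
\Lambda_k(x)=\ln\int_{\R^d}e^{2^k(\ip gx-w^*(g))}\,dg,\qquad
H_l(x)=2^lI+\sum_{k=0}^l\nabla^2\Lambda_k(x),
\]
and
\[
\|v\|_{l,x}=\sqrt{v^TH_l(x)v},\qquad
E_l(x,\alpha)=\{y:\|y-x\|_{l,x}\le\alpha\},\qquad
\sigma_l(x)=2^{-l}\|H_l(x)\|^{1/2}.
\]
On $E_l(x,1/4)$, the function $u$ will turn out to be affine up to an error of size $O(2^{-l})$ and slope $O(\sigma_l(x))$. Fix an integer $0\le t\le\log m$. For the levels $l=0,\dots,t$, we proceed as follows.
\begin{itemize}
\item \emph{Grids.} Go through the rational points $p\in\Ball$ in a fixed order. Keep $p$ if $E_l(p,1/40)$ is disjoint from the corresponding ellipsoids of the points already kept. Let $\X_l$ be the set of kept points, and call $E_l(p,1/4)$ the \emph{cell} of $p\in\X_l$. Points of different levels are regarded as distinct.
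\item \emph{Corrections.} For $p\in\X_l$ and $x\in\Ball$, let
\[
b_p(x)=(1-4\|x-p\|_{l,p})_+,\qquad \psi_p=\frac{b_p}{\sum_{p'\in\X_l}b_{p'}},
\]
\[
A_p(x)=u(p)+\ip{2^{-l}\nabla\Lambda_l(p)-p}{x-p}.
\]
The approximation at level $l$ is $u_l=\sum_{p\in\X_l}\psi_pA_p$, with $u_{-1}=0$. The correction at $p$ is $\Delta_p=\psi_p\,(A_p-u_{l-1})$.
\item \emph{Sampling.} Choose a level $l$ and a point $p\in\X_l$ with probability
\[
q_p=\frac1{t+1}\cdot\frac{\sigma_l(p)}{\sum_{p'\in\X_l}\sigma_l(p')},
\]
and let $Z=\Delta_p/q_p$.
\end{itemize}

\begin{proposition}\label{prop:code}
The random function $Z$ is well defined, $\sigma_l\le C$, and the following hold for all $x,y\in\Ball$.
\begin{itemize}
\item[(a)] $|\E Z(x)-u(x)|\le C2^{-t}$.
\item[(b)] $\displaystyle \E\big(Z(x)-Z(y)\big)^2\le C(t+1)\sum_{l=0}^t2^{\frac{l(d-1)}2}\min\Big\{2^{-l}\|x-y\|,\ \big(\sigma_l(x)+\sigma_l(y)\big)\|x-y\|^2\Big\}$.
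\item[(c)] Every realization of $Z$ has an encoding of $C\log(2m)$ bits. From it, a decoder that does not know $u$ obtains a function $\tilde Z$ on $\R^d$ with $|\tilde Z-Z|\le1/m$ on $\Ball$.
\end{itemize}
\end{proposition}
See Appendix~\ref{app:code} for the proof. Its main step is the inequality $\sum_{p\in\X_l}\sigma_l(p)\le C2^{l(d-1)/2}$. The sum has this order when $u=0$, so kinks increase it by at most a constant factor.

\subsection{The Main Algorithm}\label{sec:alg}
Fix a confidence parameter $\tau\ge\log(2m)$ and sufficiently large constants $C_0,C_1$ depending only on $d$. Let
\[
L=C_0\sqrt{\tau/n},\qquad r=L/\lambda,\qquad R=5r,
\]
\begin{equation}\label{eq:eps}
\epsilon=\min\bigg\{1,\ \max\bigg\{\sqrt{\frac\tau m},\ \Big(\frac{\tau\log^3(2m)}{mB}\Big)^{1/D}\bigg\}\bigg\}.
\end{equation}
Take $t=\lfloor\log m\rfloor$ if $d\le3$, and $t=\lfloor\log\epsilon^{-2}\rfloor$ if $d\ge4$. In both cases, $t\le\log m$ and $2^{-t}\le2\epsilon^2$.

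Split each sample into a light part $f^\circ=f\,\one\{\Gamma(f)\le\sqrt{n/\tau}\}$ and a heavy part $f^\bullet=f-f^\circ$. Let $\hat F_i$, $\hat F_i^\circ$ and $\hat F_i^\bullet$ be the averages of $f$, $f^\circ$ and $f^\bullet$ over the $n$ samples of machine $i$. The machine forms
\[
\phi_i^\circ(\theta)=\min_{y\in\Theta}\big\{\hat F^\circ_i(y)+2L\|\theta-y\|\big\},\qquad
\phi_i=\phi_i^\circ+\hat F_i^\bullet .
\]
Both functions are convex on $\R^d$, $\phi_i^\circ$ is $2L$-Lipschitz, and $\phi_i\le\hat F_i$ on $\Theta$. The signal has three parts.
\begin{itemize}
\item Part $s$: The machine finds a minimizer $\theta^i$ of $\hat F_i^\circ$ over $\Theta$. It sends a point $s_i$ of the lattice $(r/\sqrt d)\mathbb Z^d$ nearest to $\theta^i$.
\item Part $G$: Let $G_i$ be $2L+\frac1n\sum_j\Gamma\big((f^i_j)^\bullet\big)$, rounded up to a multiple of $L$. Then $\phi_i$ is $G_i$-Lipschitz. The machine sends the integer $G_i/L$ if it is at most $40m$. Otherwise it reports an overflow.
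\item Part $Z$: The machine applies Subsection~\ref{sec:code} to
\begin{equation}\label{eq:ui}
u^i(x)=\frac{\phi_i(s_i+Rx)-\phi_i(s_i)}{G_iR}.
\end{equation}
It sends the encodings of independent copies $Z_{i1},\dots,Z_{iN}$ of $Z$, where $N$ is the number of encodings that fit in $B/2$ bits.
\end{itemize}
Since $r\ge n^{-1/2}$, the first two parts take $C\log(2mn)$ bits. Hence, if $B$ is at least a large enough multiple of $\log(2mn)$, the signal fits in the budget and $N\ge cB/\log(2m)$.

The server sets
\[
\hat\phi_i(\theta)=\frac{G_iR}N\sum_{j=1}^N\tilde Z_{ij}\Big(\frac{\theta-s_i}R\Big),
\]
or $\hat\phi_i=0$ after an overflow. Let $K$ be the least odd integer above $C_1\tau$. If $m<K$, the server takes $\tilde\theta=s_1$. Otherwise, it forms $K$ disjoint groups of $\lfloor m/K\rfloor$ signals. Let $M(\theta,\theta')$ be the median of the $K$ group averages of $\hat\phi_i(\theta)-\hat\phi_i(\theta')$. With $\mathcal G=\frac r{m\sqrt d}\mathbb Z^d$ and $\mathcal C=\mathcal G\cap\Ball(s_1,2r)$, the server takes
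\[
\tilde\theta\in\operatorname*{argmin}_{\theta\in\mathcal C}\ \max_{\theta'\in\mathcal C}M(\theta,\theta').
\]
The output $\hat\theta$ is the projection of $\tilde\theta$ onto $\Theta$.

\begin{theorem}\label{th:upper}
There is a constant $C$, depending only on $d$, such that under Assumption~\ref{ass}, for all $m,n\ge1$, $B\ge C\log(2mn)$ and $\tau\ge\log(2m)$,
\[
\Pr\Big(\|\hat\theta-\theta^*\|>\frac{C\sqrt\tau}{\lambda\sqrt n}\,\epsilon\Big)\le e^{-\tau},
\]
where $\epsilon$ is given by \eqref{eq:eps}.
\end{theorem}
We prove the theorem in Appendix~\ref{app:upper}. We first show that the functions $\phi_i$ retain, on average, the quadratic growth of $F$ near $\theta^*$. We then show that beyond distance $Cr\epsilon$ from $\theta^*$, this growth exceeds the noise in the server's comparisons.

To compare with \eqref{eq:old}, let $d\ne2$, let $B$ be of order $\log(2mn)$, and take $\tau=\log^2(2mn)$. Then, with probability at least $1-\exp(-\log^2(2mn))$,
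\[
\|\hat\theta-\theta^*\|\le\frac{C\log^{1+4/\max(d,2)}(2mn)}{\lambda\,m^{1/\max(d,2)}\,n^{1/2}}.
\]

\subsection{Order optimality}
\begin{theorem}\label{th:lower}
Let $\lambda\le1/(4\sqrt d)$ and $m,n,B\ge1$. For every one-shot algorithm, there is a distribution satisfying Assumption~\ref{ass} under which, with probability at least $1/4$,
\[
\|\hat\theta-\theta^*\|\ge c\,\min\Big\{1,\frac1{\lambda\sqrt n}\Big\}\max\Big\{\frac1{\sqrt m},\frac1{(mB)^{1/D}}\Big\}.
\]
Its losses are differentiable, strongly convex and zero at the origin, and $\theta^*$ is an interior point. If we also require $\Gamma(f)\le1$, the statement holds with $\lambda n$ in place of $\lambda\sqrt n$.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. The new case is $d=2$. For other dimensions and fixed $\lambda$, the bound is known up to logarithmic factors from \cite{SSG21}. The losses in the last sentence of the theorem meet every requirement of \cite{SSG19} except the Lipschitz bound on the gradient. Thus, for $d=2$ and fixed $n$, dropping that one requirement raises the optimal error with $\Theta(\log m)$ bits from $\tilde\Theta(m^{-1/2})$ to $\tilde\Theta(m^{-2/5})$.

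\begin{corollary}
Let $\lambda\le1/(4\sqrt d)$ and $B\ge C\log(2mn)$. If $n\ge\lambda^{-2}$, or if $\lambda$ is regarded as a constant, the minimax value of $\E\|\hat\theta-\theta^*\|$ under Assumption~\ref{ass} is
\[
\tilde\Theta\Big(\frac1{\lambda\sqrt n}\max\big\{m^{-1/2},(mB)^{-1/D}\big\}\Big).
\]
\end{corollary}
For the upper bound, take $\tau=\log(2mn)$ in Theorem~\ref{th:upper}. The failure event then contributes at most $2\sqrt d\,e^{-\tau}\le\sqrt d/(mn)$.

\subsection{Two dimensions with a smooth expected loss}
Non-smooth losses often have a smooth expectation. The algorithm takes advantage of this without any change, and without knowing the parameters $\beta$ and $\omega$ below.

\begin{proposition}\label{prop:plane}
In the setting of Theorem~\ref{th:upper}, let $d=2$ and $\Gamma(f)\le1$ almost surely. Suppose that, for some $\beta,\omega>0$, the square $\theta^*+[-\omega,\omega]^2$ lies in $\Theta$ and $F(\theta)\le F(\theta^*)+\beta\|\theta-\theta^*\|^2$ on this square. Then the error bound of Theorem~\ref{th:upper} holds with $\epsilon$ replaced by
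\[
\epsilon'=\max\bigg\{\sqrt{\frac\tau m},\ \sqrt{\frac{\kappa\,\tau\log^3(2m)}{mB}}\bigg\},\qquad
\kappa=1+\frac{\beta+L/\omega}\lambda .
\]
\end{proposition}
Appendix~\ref{app:plane} contains the proof. Every distribution allowed in \cite{SSG19} satisfies these hypotheses with $\beta=1/2$ and some $\omega>0$. With $\tau=\log^2(2mn)$, the proposition gives \eqref{eq:old} for $d=2$, with a constant depending on $\lambda$, $\beta$ and $\omega$.

\section{Discussion}\label{sec:disc}
We determined, up to logarithmic factors, the optimal error of one-shot learning with non-smooth convex losses. Lipschitz gradients improve the rate in dimension two and in no other dimension. The two entries of $D$ correspond to two obstacles. One is a smooth perturbation in any of $\delta^{-d}$ cubes of side $\delta$. The other is a kink along a hypersurface, which convexity allows to be displaced by $\delta$ on each of $\delta^{-(d-1)/2}$ patches. A bias of $\delta$ in the direction of one displacement can move the minimizer by about $\delta$, and detecting it takes about $\delta^{-2}$ bits per patch. The resulting cost $\delta^{-(d+3)/2}$ exceeds both $\delta^{-d}$ and $\delta^{-2}$ only when $d=2$.

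The results are information-theoretic. We have not optimized the computation, and our constants, including the one in the signal length, grow much faster with $d$ than those stated in \cite{SSG19}. The algorithm also uses a lower bound on $\lambda$. If none is available, any value that tends slowly to zero with $mn$ is eventually valid, at the corresponding cost in the error.

Two problems remain open. The first is to determine the logarithmic factors. The second concerns $d=2$ under the stronger condition $\Gamma(f)\le1$. There, for fixed $\lambda$, our bounds identify the exponent $2/5$ but place the coefficient of $(mB)^{-2/5}$ only between $n^{-1}$ and $n^{-1/2}$.

\begin{thebibliography}{99}\small
\bibitem{AM} A.~Abdelkader and D.~M. Mount. Smooth distance approximation. \emph{ESA}, 2023. arXiv:2308.08791.
\bibitem{AAFM} R.~Arya, S.~Arya, G.~D. da Fonseca and D.~M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. \emph{ACM Trans. Algorithms}, 2022.
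\bibitem{BHO} L.~P. Barnes, Y.~Han and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 2020.
\bibitem{BE} S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. \emph{COLT}, 2015. arXiv:1412.1587.
\bibitem{DF} Y.~Dagan and V.~Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. \emph{STOC}, 2020.
\bibitem{Kl} B.~Klartag. On convex perturbations with a bounded isotropic constant. \emph{Geom. Funct. Anal.}, 2006.
\bibitem{LL} G.~Lecu\'e and M.~Lerasle. Robust machine learning by median-of-means: theory and practice. \emph{Ann. Statist.}, 2020.
\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 2007.
\bibitem{LM} G.~Lugosi and S.~Mendelson. Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.}, 2020.
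\bibitem{NN} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{SSG21} S.~Salehkaleybar, A.~Sharifnassab and S.~J. Golestani. One-shot federated learning: theoretical limits and algorithms to achieve them. \emph{JMLR}, 22(189):1--47, 2021.
\bibitem{Sh} O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{NeurIPS}, 2014.
\bibitem{SDR} A.~Shapiro, D.~Dentcheva and A.~Ruszczy\'nski. \emph{Lectures on Stochastic Programming}. SIAM, 2009.
\bibitem{SSG19} A.~Sharifnassab, S.~Salehkaleybar and S.~J. Golestani. Order optimal one-shot distributed learning. \emph{NeurIPS}, 2019. arXiv:1911.00731.
\bibitem{SSG24} A.~Sharifnassab, S.~Salehkaleybar and S.~J. Golestani. Order optimal bounds for one-shot federated learning over non-convex loss functions. arXiv:2108.08677.
\bibitem{TBZ} K.~M. Tan, H.~Battey and W.-X. Zhou. Communication-constrained distributed quantile regression with optimal statistical guarantees. \emph{JMLR}, 2022.
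\bibitem{VCC} S.~Volgushev, S.-K. Chao and G.~Cheng. Distributed inference for quantile regression processes. \emph{Ann. Statist.}, 2019.
\bibitem{ZDW} Y.~Zhang, J.~C. Duchi and M.~J. Wainwright. Communication-efficient algorithms for statistical optimization. \emph{JMLR}, 2013.
\end{thebibliography}

\appendix
\section*{Appendices}

\section{Proof of Proposition~\ref{prop:code}}\label{app:code}
The following lemma collects the properties of the ellipsoids. It is proved in Appendix~\ref{app:geom}. Part (e) is needed only for Proposition~\ref{prop:plane}.

\begin{lemma}\label{lem:geom}
For all $l\ge0$ and $x\in\R^d$:
\begin{itemize}
\item[(a)] $2^lI\preceq H_l(x)\preceq C4^lI$, $\ H_l(x)\preceq H_{l+1}(x)$, and $\|\nabla\Lambda_l(x)\|\le C2^l(1+\|x\|)$.
\item[(b)] If $y\in E_l(x,1/2)$, then $\frac14H_l(x)\preceq H_l(y)\preceq4H_l(x)$.
\item[(c)] $\int_{\Ball(0,2)}\det H_l(y)\,dy\le C2^{ld}$.
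\item[(d)] For $p\in\X_l$, we have $|u-A_p|\le C2^{-l}$ on $E_l(p,1/2)$.
\item[(e)] Let $\|x-x^*\|\le2^{-l/2}$ and $J(h)=\sum_{e\in\{-1,1\}^d}\big(u(x^*+he)-u(x^*)\big)$. Then
\[
\sigma_l(x)\le C2^{-l/2}+C\sum_{k=0}^l2^{3k/2-l}J(2^{1-k/2}).
\]
\end{itemize}
\end{lemma}
By (a), $2^{-l/2}\le\sigma_l\le C$, and $\sigma_{l-1}\le2\sigma_l$ for $l\ge1$. By (b), if two level-$l$ ellipsoids of radius at most $1/2$ meet, the norms at their centers agree within a factor $4$.

\paragraph{Covering and overlap.}
The disjoint sets $E_l(p,1/40)$, $p\in\X_l$, lie in $\Ball(0,2)$, and each contains a ball of radius $c2^{-l}$. So $\X_l$ is finite. For every rational $x\in\Ball$, the set $E_l(x,1/40)$ meets some $E_l(p,1/40)$ with $p\in\X_l$. Then $\|x-p\|_{l,p}\le5/40$ and $b_p(x)\ge1/2$. By continuity, $\sum_{p\in\X_l}b_p\ge1/2$ on $\Ball$, so the construction is well defined.

Suppose that the cell of $p\in\X_l$ meets $E_l(x,1/4)$. Then $\|p-x\|_{l,x}\le5/4$, and $E_l(p,1/40)$ contains $\{y:\|y-p\|_{l,x}\le1/160\}$. Comparing volumes, we obtain for every $x$ that
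\begin{equation}\label{eq:overlap}
\text{at most $320^d$ cells of level $l$ meet $E_l(x,1/4)$.}
\end{equation}

\paragraph{The weighted count.}
The set $E_l(p,1/40)$ has volume $c\,(\det H_l(p))^{-1/2}$, and $\det H_l\ge4^{-d}\det H_l(p)$ on it. Lemma~\ref{lem:geom}(c) therefore gives $\sum_{p\in\X_l}(\det H_l(p))^{1/2}\le C2^{ld}$. All eigenvalues of $H_l(p)$ are at least $2^l$, and the largest is $4^l\sigma_l(p)^2$. Thus $(\det H_l(p))^{1/2}\ge2^{l(d+1)/2}\sigma_l(p)$, and
\begin{equation}\label{eq:count}
\sum_{p\in\X_l}\sigma_l(p)\le C2^{l(d-1)/2},\qquad
\frac1{q_p}\le\frac{C(t+1)2^{l(d-1)/2}}{\sigma_l(p)}.
\end{equation}

\paragraph{Parts (a) and (b).}
The functions below are Lipschitz on the convex set $\Ball$, so it suffices to bound their gradients almost everywhere. Let $x\in\Ball$ lie in the cell of $p\in\X_l$. Then $\sigma_l(x)$ and $\sigma_l(p)$ agree within a factor $2$. The ball of radius $1/(2^{l+2}\sigma_l(p))$ about $x$ lies in $E_l(p,1/2)$, where the convex function $u-A_p$ is bounded by $C2^{-l}$ in absolute value. Hence $\|\nabla(u-A_p)(x)\|\le C\sigma_l(x)$. Also $\|\nabla b_p(x)\|\le C2^l\sigma_l(x)$. By \eqref{eq:overlap} and $\sum b_{p'}\ge1/2$, the same bound holds for $\nabla\psi_p(x)$. Since $u-u_l=\sum_p\psi_p(u-A_p)$, we get on $\Ball$
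\begin{equation}\label{eq:resid}
|u-u_l|\le C2^{-l},\qquad\|\nabla(u-u_l)(x)\|\le C\sigma_l(x).
\end{equation}
These bounds also hold with $u_{l-1}$ in place of $u_l$. For $l\ge1$ this follows from $\sigma_{l-1}\le2\sigma_l$. For $l=0$ it follows from $|u|\le1$ and $\|\nabla u\|\le1\le\sigma_0$. Writing $\Delta_p=\psi_p[(A_p-u)+(u-u_{l-1})]$, we conclude that $|\Delta_p|\le C2^{-l}$ and that $\Delta_p$ is $C\sigma_l(p)$-Lipschitz on $\Ball$.

Now $\sum_{p\in\X_l}\Delta_p=u_l-u_{l-1}$. So $\E Z=u_t$, and (a) follows from \eqref{eq:resid}. For (b), we have $\E(Z(x)-Z(y))^2=\sum_l\sum_{p\in\X_l}(\Delta_p(x)-\Delta_p(y))^2/q_p$ and
\[
\frac{(\Delta_p(x)-\Delta_p(y))^2}{\sigma_l(p)}\le C\min\big\{2^{-l}\|x-y\|,\ \sigma_l(p)\|x-y\|^2\big\}.
\]
Only cells containing $x$ or $y$ contribute. There are at most $C$ of them at each level, and they satisfy $\sigma_l(p)\le2(\sigma_l(x)+\sigma_l(y))$. Together with \eqref{eq:count}, this gives (b).

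\paragraph{Part (c).}
The function $\Delta_p$ involves only the cells of levels $l$ and $l-1$ that meet the cell of $p$. There are at most $C$ of them, by \eqref{eq:overlap} and, for $l\ge1$, the inclusion $E_l(p,1/4)\subseteq E_{l-1}(p,1/4)$. In the formula for $\Delta_p/q_p$, discard all other cells, and replace each denominator $\sum b_{p'}$ by its maximum with $1/2$. This does not change the function on $\Ball$.

The resulting formula has at most $C$ real parameters. They are $1/q_p$ and, for each retained cell, its center $p'$, the square root of its matrix $H$, and the coefficients of $A_{p'}$. By Lemma~\ref{lem:geom}(a) and \eqref{eq:count}, all are at most $(2m)^C$ in absolute value. If each parameter changes by at most $\eta\le1$, then each $b_{p'}$ and $A_{p'}$ changes by at most $(2m)^C\eta$ on $\Ball$. The denominators stay at least $1/2$, so the whole formula changes by at most $(2m)^C\eta$. Rounding every parameter to $C\log(2m)$ bits proves (c).

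\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}
Let $\Net=\mathcal G\cap\Ball(\theta^*,3.5r)$. This is a deterministic set of at most $(Cm)^d$ points. Let $\bar\theta$ be a point of $\mathcal G$ nearest to $\theta^*$, so that $\|\bar\theta-\theta^*\|\le r/(2m)$. The next lemma, proved in Appendix~\ref{app:cap}, says that capping the slopes preserves the growth of $F$.

\begin{lemma}\label{lem:cap}
For every $\theta\in\R^d$, with $\rho=\|\theta-\theta^*\|/r$, there is a real statistic $W_\theta(f)$ with
\[
\E W_\theta\ge\tfrac14Lr\min\{\rho^2,\rho\},\qquad\var(W_\theta)\le49r^2\rho^2,
\]
such that the following holds. There are events $\Ev_1,\dots,\Ev_m$, each defined by the same condition on the samples of its machine, with $\Pr(\bigcap_i\Ev_i)\ge1-e^{-\tau}/2$. On $\Ev_i$, we have $\|\theta^i-\theta^*\|\le r$, $\ \phi_i(\theta^*)=\hat F_i(\theta^*)$, and
\[
\phi_i(\theta)-\phi_i(\theta^*)\ge\frac1n\sum_{j=1}^nW_\theta(f^i_j)\qquad\text{for all }\theta\in\Net.
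\]
\end{lemma}

On $\Ev_i$, we have $\|s_i-\theta^*\|\le1.5r$, and hence $\Net\subseteq\Ball(s_i,R)$. On $\Ev_1$, we also have $\bar\theta\in\mathcal C\subseteq\Net$, so the error is at most $3.5r$. This proves the theorem if $\epsilon=1$. It also does so if $m<K$, because then $\epsilon\ge c$. From now on, assume $\epsilon<1$ and $m\ge K$.

We next bound $G_i$. We have
\begin{equation}\label{eq:heavy}
\E\,\Gamma(f^\bullet)\le\sqrt{\tau/n}\;\E\,\Gamma(f)^2\le\sqrt{\tau/n}.
\end{equation}
The average of $n$ copies of $\Gamma(f^\bullet)$ has variance at most $1/n$, so its $L^2$ norm is at most $2\sqrt{\tau/n}\le L$. Therefore $\E G_i^2\le16L^2$, and a machine overflows with probability at most $1/(100m^2)$.

\paragraph{One machine.}
Fix $\theta\in\Net$, and let $\rho=\|\theta-\theta^*\|/r\le3.5$. Put $x=(\theta-s_i)/R$ and $\bar x=(\bar\theta-s_i)/R$. By the choice of $\bar\theta$, we have $\|\theta-\bar\theta\|\le2\|\theta-\theta^*\|$, so $\|x-\bar x\|\le\rho$. On $\Ev_i$, let $\xi_i$ be
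\[
\frac{G_iR}N\sum_{j=1}^N\big(Z_{ij}(x)-Z_{ij}(\bar x)\big)
\]
minus its conditional mean given the samples. Off $\Ev_i$, let $\xi_i=0$. Then $\E\xi_i=0$.

The $l$th summand in Proposition~\ref{prop:code}(b) is at most $C(\rho+\epsilon)^2$ times
\[
2^{l(d-1)/2}\min\{2^{-l}/\epsilon,\,1\}.
\]
If $2^l\le1/\epsilon$, this factor is at most $\epsilon^{-(d-1)/2}$. Otherwise it equals $2^{l(d-3)/2}/\epsilon$. That is at most $\epsilon^{-(d-1)/2}$ for $d\le3$, and at most $\epsilon^{2-d}$ for $d\ge4$, where $2^l\le\epsilon^{-2}$. In all cases the factor is at most $\epsilon^{2-D}$. Using the bounds on $N$ and $\E G_i^2$, and then \eqref{eq:eps}, we obtain
\begin{equation}\label{eq:xi}
\E\xi_i^2\le C(Lr)^2\,\frac{\log^3(2m)}B\,\epsilon^{2-D}(\rho+\epsilon)^2
\le C(Lr)^2\,\frac m\tau\,\epsilon^2(\rho+\epsilon)^2 .
\end{equation}

Suppose that $\Ev_i$ holds and machine $i$ does not overflow. We apply Proposition~\ref{prop:code}(a),(c), Lemma~\ref{lem:cap}, and the bound $\phi_i(\bar\theta)\le\phi_i(\theta^*)+G_ir/(2m)$. Since $2^{-t}+1/m\le3\epsilon^2$, they give
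\begin{equation}\label{eq:U}
\hat\phi_i(\theta)-\hat\phi_i(\bar\theta)\ \ge\ U_i:=\frac1n\sum_{j=1}^nW_\theta(f^i_j)+\xi_i-CG_ir\epsilon^2 .
\end{equation}
The variables $U_i$ are defined on the whole probability space and are i.i.d. Using $\rho\le3.5$, $1/n\le L^2$ and $m\epsilon^2/\tau\ge1$, we have
\[
\E U_i\ge Lr\Big(\frac{\rho^2}{14}-C\epsilon^2\Big),\qquad
\var(U_i)\le C(Lr)^2\,\frac m\tau\,\epsilon^2(\rho+\epsilon)^2 .
\]

\paragraph{The median.}
A group has at least $cm/\tau$ machines. By Chebyshev's inequality, with probability at least $0.99$, its average of the $U_i$ is at least
\[
Lr\Big(\frac{\rho^2}{14}-C\epsilon(\rho+\epsilon)\Big)\ge Lr\Big(\frac{\rho^2}{28}-C'\epsilon^2\Big),
\]
where $C'$ depends only on $d$. Call a group good if this holds and none of its machines overflows. The groups are independent, and each is good with probability at least $0.98$. By Hoeffding's inequality, a majority is good except with probability $e^{-K/3}$. For large $C_1$, we have $|\Net|e^{-K/3}\le e^{-\tau}/2$. Intersecting with $\bigcap_i\Ev_i$ and using \eqref{eq:U}, we find that with probability at least $1-e^{-\tau}$,
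\begin{equation}\label{eq:median}
M(\theta,\bar\theta)\ge Lr\Big(\frac{\|\theta-\theta^*\|^2}{28r^2}-C'\epsilon^2\Big)\qquad\text{for all }\theta\in\Net.
\end{equation}
Since $K$ is odd, $M$ is antisymmetric. The definition of $\tilde\theta$ then gives
\[
M(\tilde\theta,\bar\theta)\le\max_{\theta'\in\mathcal C}M(\tilde\theta,\theta')\le\max_{\theta'\in\mathcal C}M(\bar\theta,\theta')\le C'Lr\epsilon^2 .
\]
By \eqref{eq:median} at $\theta=\tilde\theta$, we get $\|\tilde\theta-\theta^*\|\le Cr\epsilon$. Projection onto $\Theta$ does not increase this distance, which proves the theorem.

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
We use Le Cam's two-point method. Suppose that two distributions have minimizers at distance $\delta$, and that the server's observations under them are within total variation distance $1/2$. Then, under one of them, the error is at least $\delta/2$ with probability at least $1/4$.

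\paragraph{The losses.}
Let $q(x)=\sum_{k=1}^dq_0(x_k)$, where $q_0(s)=s^2$ for $|s|\le2$ and $q_0(s)=4|s|-4$ otherwise. Let $X\in\{-1,1\}^Q$ and $\zeta\in\{-4,4\}^d$ be random vectors, all of whose coordinates are independent, with $\E\zeta=4z$ for some $z\in[-1,1]^d$. Below we choose differentiable functions $h_X$ for which
\[
h(x)=q(x)+h_X(x)-\ip\zeta x
\]
is convex and $C$-Lipschitz on $\R^d$. Put $a=c_0\min\{1,1/(\lambda\sqrt n)\}$ for a small constant $c_0\le1/4$. A sample is \emph{active} with probability $1/n$, independently of $X$ and $\zeta$, and equals
\[
f(\theta)=\lambda\|\theta\|^2+\one\{\text{active}\}\;n\lambda a^2\big(h(\theta/a)-h(0)\big).
\]
Then $\Gamma(f)\le1/2+Cn\lambda a\,\one\{\text{active}\}$, so $\E\Gamma(f)^2\le1$. The choice $a=c_0\min\{1,1/(\lambda n)\}$ gives $\Gamma(f)\le1$ instead, and the rest of the proof is the same.

The function $F-\lambda\|\cdot\|^2$ is convex, so the growth condition holds. For $x\in[-2,2]^d$,
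\begin{equation}\label{eq:Fx}
F(ax)=\lambda a^2\big(2\|x-z\|^2+\E h_X(x)\big)+\text{constant}.
\end{equation}
Every minimizer below lies in $(-2,2)^d$ in the variable $x$, and distances in $\theta$ are $a$ times those in $x$.

\paragraph{The term $m^{-1/2}$.}
Take $h_X=0$, and compare $z=(1/(2\sqrt m),0,\dots,0)$ with $z=0$. The Kullback--Leibler divergence is at most $1/(4m)$ for an active sample, and hence at most $1/4$ for all $mn$ samples. Pinsker's inequality gives the required bound on total variation. This also settles $d=1$, where $(mB)^{-1/D}\le m^{-1/2}$.

For the other term we use the following lemma, proved in Appendix~\ref{app:coin}.

\begin{lemma}\label{lem:coin}
Let $z_1,\dots,z_Q\in[-1,1]^d$ and $0<\eta\le1$. Under $P_j$, let $z=z_j$ and let $X$ be uniform. Let $P_j'$ be the same, except that $\E X_j=\eta$. There is a constant $C_2\ge1$, depending only on $d$, with the following property. If $Q\ge C_2mB\eta^2$, then for some $j$ the server's observations under $P_j$ and $P'_j$ are within total variation distance $1/2$.
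\end{lemma}

\paragraph{The case $d\ge3$.}
Let $k=\lceil(C_2mB)^{1/d}\rceil$, $Q=k^d$ and $\eta=1$. Let the $z_j$ be the points of $\{1/k,2/k,\dots,1\}^d$. Fix a smooth function $\chi$ supported in $\Ball(0,1/3)$, with $\|\nabla^2\chi\|\le1$ and $\nabla\chi(0)\ne0$, and let
\[
h_X(x)=k^{-2}\sum_jX_j\,\chi\big(k(x-z_j)\big).
\]
The supports are disjoint and lie where $\nabla^2q=2I$, so $h$ is convex and $C$-Lipschitz. Under $P_j$, the minimizer of \eqref{eq:Fx} is $z_j$. Under $P'_j$, it lies in $\Ball(z_j,1/(3k))$, since the gradient points outward on the boundary of this ball. The expression in parentheses in \eqref{eq:Fx} then has gradient $\nabla\chi(0)/k$ at $z_j$ and Hessian of norm at most $5$. So the two minimizers are at least $c/k\ge c(mB)^{-1/d}$ apart, and Lemma~\ref{lem:coin} applies.

\paragraph{The case $d=2$.}
Let $Q=\lceil(C_2mB)^{1/5}\rceil$ and $z_j=(0,j/Q)$. Fix a smooth function $\chi$ supported in $[-1/3,1/3]$, with $|\chi''|\le1$, that equals a constant $c_1\in(0,1]$ near $0$. Put $\eta=c_1Q^{-2}$, so that $Q\ge C_2mB\eta^2$. Let $\varphi$ be a differentiable, convex, $1$-Lipschitz function with $\varphi(s)=|s|$ for $|s|\ge\eta/2$. Define
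\[
\gamma_X(x_2)=Q^{-2}\sum_jX_j\,\chi(Qx_2-j),\qquad h_X(x)=\varphi\big(x_1-\gamma_X(x_2)\big).
\]
The function $\varphi$ is a supremum of affine functions with slopes $\alpha\in[-1,1]$. Each $q_0-\alpha\gamma_X$ is convex, because $|\gamma_X''|\le1$ and $\gamma_X$ is supported in $(-2,2)$. Thus $h$ is convex. It is also $C$-Lipschitz.

If $x_2$ is near $j/Q$ and $|x_1|<\eta/2$, then $h_X(x)=|x_1-\eta X_j|=\eta-X_jx_1$. Hence \eqref{eq:Fx} has a local minimum at $z_j$ under $P_j$, and at $z_j+(\eta/4,0)$ under $P'_j$. By convexity, these are the global minima. They are $\eta/4\ge c(mB)^{-2/5}$ apart, and Lemma~\ref{lem:coin} finishes the proof.

\section{Proof of Proposition~\ref{prop:plane}}\label{app:plane}
We follow Appendix~\ref{app:upper} with $\epsilon'$ in place of $\epsilon$. As there, we may assume $\epsilon'<1$ and $m\ge K$. Since $2^{-t}\le2/m\le2\epsilon'^2$, only \eqref{eq:xi} needs a new proof.

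We have $2L\le G_i\le3L$. Indeed, no sample is heavy if $n\ge\tau$, and $\Gamma(f)\le1\le L$ otherwise. Let $J$ be as in Lemma~\ref{lem:geom}(e), for the function \eqref{eq:ui} and the point $x^*=(\theta^*-s_i)/R$. If $Rh\le\omega$, then on $\Ev_i$,
\[
J(h)\le\frac1{LR}\sum_{e\in\{-1,1\}^2}\big(\hat F_i(\theta^*+Rhe)-\hat F_i(\theta^*)\big),
\]
because $\phi_i\le\hat F_i$ on $\Theta$, with equality at $\theta^*$. The right side is always nonnegative by convexity, and its mean is at most $8\beta Rh^2/L=40\beta h^2/\lambda$. If $Rh>\omega$, then $J(h)\le Ch\le Ch^2R/\omega$. In both cases, $\E[J(h)\one_{\Ev_i}]\le C\kappa h^2$.

Both $x$ and $\bar x$ are within distance $\rho$ of $x^*$. If $2^{-l/2}\ge\rho$, Lemma~\ref{lem:geom}(e) gives
\[
\E\big[(\sigma_l(x)+\sigma_l(\bar x))\one_{\Ev_i}\big]\le C\kappa2^{-l/2}.
\]
So the $l$th summand in Proposition~\ref{prop:code}(b), multiplied by $\one_{\Ev_i}$, has mean at most $C\kappa\rho^2$. If $2^{-l/2}<\rho$, the summand is at most $2^{-l/2}\rho\le\rho^2$. Therefore
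\[
\E\xi_i^2\le C(Lr)^2\,\frac{\kappa\log^3(2m)}B\,\rho^2\le C(Lr)^2\,\frac m\tau\,\epsilon'^2\rho^2,
\]
as required.

\section{Proof of Lemma~\ref{lem:geom}}\label{app:geom}
We use three published facts.
\begin{itemize}
\item[(F1)] If a random vector $g\in\R^d$ has a log-concave density $\pi$ and covariance $\Sigma$, then $c\le\sqrt{\det\Sigma}\,\max\pi\le C$, and $(\E\|g-a\|^2)^{1/2}\le C\,\E\|g-a\|$ for every $a\in\R^d$ \cite[Section~5]{LV}.
\item[(F2)] A centered real log-concave variable $S$ satisfies $|\E S^3|\le2(\E S^2)^{3/2}$ \cite[Lemma~2]{BE}.
\item[(F3)] Let $\Phi\in C^3(\R^d)$ have positive definite Hessian and be self-concordant, that is, $|\nabla^3\Phi(x)[v,v,v]|\le2(v^T\nabla^2\Phi(x)v)^{3/2}$ for all $x,v$. If $(y-x)^T\nabla^2\Phi(x)(y-x)\le1/4$, then $\frac14\nabla^2\Phi(x)\preceq\nabla^2\Phi(y)\preceq4\nabla^2\Phi(x)$ \cite[Theorem~2.1.1]{NN}.
\end{itemize}

Since $w$ is strongly convex, $w^*$ is finite and continuously differentiable. The point $z=\nabla w^*(g)$ satisfies $g-z\in\partial u(z)$, so $\|\nabla w^*(g)-g\|\le1$. In particular, $w^*$ grows quadratically, and $\Lambda_k$ is finite and smooth. Let
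\[
V_x(g)=w^*(g)-\ip gx+w(x),\qquad
\pi_{k,x}(g)=\exp\big(2^kw(x)-\Lambda_k(x)-2^kV_x(g)\big).
\]
The function $V_x$ is convex and has minimum $0$, attained on $\partial w(x)$. The function $\pi_{k,x}$ is a log-concave probability density with Gaussian tails. In this appendix, $g$ has density $\pi_{k,x}$ and covariance $\Sigma_k(x)$. Differentiation gives
\[
\nabla\Lambda_k(x)=2^k\E g,\qquad\nabla^2\Lambda_k(x)=4^k\Sigma_k(x),\qquad
\nabla^3\Lambda_k(x)[v,v,v]=8^k\E\ip{g-\E g}v^3 .
\]
Integration by parts gives, for every $a\in\R^d$,
\begin{equation}\label{eq:ibp}
\E\ip{g-a}{\nabla V_x(g)}=d\,2^{-k}.
\end{equation}

\paragraph{Part (a).}
Take $a=x$ in \eqref{eq:ibp}. As $\|\nabla V_x(g)-(g-x)\|\le1$, we get $\E\|g-x\|^2\le d+\E\|g-x\|$, and so $\E\|g-x\|^2\le2d+1$. Thus $\|\E g\|\le\|x\|+C$ and $0\prec\Sigma_k(x)\preceq CI$. All claims in (a) follow.

\paragraph{Parts (b) and (c).}
Marginals of log-concave densities are log-concave, so (F2) shows that each $\Lambda_k$ is self-concordant. So is the sum $\Psi_l(x)=2^{l-1}\|x\|^2+\sum_{k\le l}\Lambda_k(x)$, whose Hessian is $H_l$. Now (b) is (F3). The map $\nabla\Psi_l$ is injective, has Jacobian determinant $\det H_l$, and by (a) sends $\Ball(0,2)$ into $\Ball(0,C2^l)$. The change of variables formula gives (c).

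\paragraph{Part (d).}
The maximum of $\pi_{l,y}$ is $\exp(2^lw(y)-\Lambda_l(y))$. By (F1), for every $y$,
\begin{equation}\label{eq:laplace}
\big|2^lw(y)-\Lambda_l(y)+\tfrac12\ln\det\Sigma_l(y)\big|\le C.
\end{equation}
Let $y\in E_l(p,1/2)$. Since $\nabla^2\Lambda_l\preceq H_l$, fact (F3) applies to $\Lambda_l$ along the segment from $p$ to $y$. Hence $\ln\det\Sigma_l(y)$ and $\ln\det\Sigma_l(p)$ differ by at most $d\ln4$, and Taylor's formula gives
\[
0\le\Lambda_l(y)-\Lambda_l(p)-\ip{\nabla\Lambda_l(p)}{y-p}\le\tfrac12 .
\]
Using \eqref{eq:laplace} at $y$ and at $p$, we obtain $|w(y)-w(p)-\ip{2^{-l}\nabla\Lambda_l(p)}{y-p}|\le C2^{-l}$. The quantity inside the absolute value equals $u(y)-A_p(y)+\|y-p\|^2/2$, and $\|y-p\|^2\le2^{-l}$. This proves (d).

\paragraph{Part (e).}
Fix $k\le l$, put $h=2^{-k/2}$, and choose $g_0\in\partial u(x^*)$. The convex function $y\mapsto u(y)-u(x^*)-\ip{g_0}{y-x^*}$ is nonnegative. Its values at the vertices of $x^*+[-2h,2h]^d$ sum to $J(2h)$, so it is at most $J(2h)$ on this cube. For $\|v\|\le h$, it follows that $u(x+v)-u(x)\le\ip{g_0}v+J(2h)$, and therefore
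\[
V_x(g)\ge\ip gv-w(x+v)+w(x)\ge\ip{g-g_0-x}v-J(2h)-h^2/2 .
\]
Maximizing over $v$ gives $h\|g-g_0-x\|\le V_x(g)+J(2h)+h^2/2$. If $a$ minimizes $V_x$, then $V_x(g)\le\ip{g-a}{\nabla V_x(g)}$ by convexity, so $\E V_x(g)\le dh^2$ by \eqref{eq:ibp}. With (F1), we obtain $\|\Sigma_k(x)\|^{1/2}\le C(h+J(2h)/h)$. Part (e) now follows from
\[
\sigma_l(x)\le2^{-l/2}+\sum_{k=0}^l2^{k-l}\|\Sigma_k(x)\|^{1/2}.
\]

\section{Proof of Lemma~\ref{lem:cap}}\label{app:cap}
Let $F^\circ=\E f^\circ$ and $F^\bullet=\E f^\bullet$. By \eqref{eq:heavy}, $F^\bullet$ is $(L/16)$-Lipschitz when $C_0\ge16$.

\paragraph{The statistic.}
Fix $\theta$, and let $y$ minimize $F^\circ(y)+L\|\theta-y\|$ over $\Theta$. This point is not random. By the optimality condition, there are $\bar g\in\partial F^\circ(y)$ and a vector $\nu$ in the normal cone of $\Theta$ at $y$ such that
\[
\|\bar g+\nu\|\le L,\qquad\ip{\bar g+\nu}{\theta-y}=L\|\theta-y\|.
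\]
For a random convex function on $\R^d$ whose expectation is everywhere finite, each subgradient of the expectation is the expectation of a measurable choice of subgradients \cite[Section~7.2]{SDR}. So $\bar g=\E g_f$, where $g_f\in\partial f^\circ(y)$ and hence $\|g_f\|\le\Gamma(f^\circ)$. Define
\[
W^\circ_\theta(f)=f^\circ(y)-f^\circ(\theta^*)+\ip{g_f+\nu}{\theta-y},\qquad
W_\theta(f)=W^\circ_\theta(f)+f^\bullet(\theta)-f^\bullet(\theta^*).
\]
Then
\begin{equation}\label{eq:EW}
\begin{split}
\E W_\theta&=F(y)-F(\theta^*)+L\|\theta-y\|+F^\bullet(\theta)-F^\bullet(y)\\
&\ge\lambda\|y-\theta^*\|^2+\tfrac L2\|\theta-y\|.
\end{split}
\end{equation}
One of $\|y-\theta^*\|$ and $\|\theta-y\|$ is at least $r\rho/2$. Since $\lambda r=L$, the bound on the mean follows.

The choice of $y$ gives $\E W_\theta^\circ\le Lr\rho$, so $\E W_\theta\le1.5Lr\rho$. By \eqref{eq:EW}, $\|\theta-y\|\le3r\rho$, and thus $\|y-\theta^*\|\le4r\rho$. Consequently,
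\begin{equation}\label{eq:Wrange}
|W_\theta^\circ(f)-\ip\nu{\theta-y}|\le7r\rho\,\Gamma(f^\circ),\qquad
|W_\theta(f)-\ip\nu{\theta-y}|\le7r\rho\,\Gamma(f).
\end{equation}
The second inequality gives the bound on the variance.

Let $v_i(\theta)=\nu+\frac1n\sum_jg_{f^i_j}$. For all $z\in\Theta$, we have $\hat F_i^\circ(z)\ge\hat F_i^\circ(y)+\ip{v_i(\theta)}{z-y}$. If $\|v_i(\theta)\|\le2L$, adding $2L\|\theta-z\|$ and minimizing over $z$ gives
\begin{equation}\label{eq:minorant}
\phi_i^\circ(\theta)\ge\hat F_i^\circ(y)+\ip{v_i(\theta)}{\theta-y}
=\hat F_i^\circ(\theta^*)+\frac1n\sum_jW^\circ_\theta(f^i_j).
\end{equation}

\paragraph{The events.}
Let $\mathcal S$ be an $(r/32)$-net of the sphere $\|\theta-\theta^*\|=r$, consisting of at most $C$ points of that sphere. For $\theta\in\mathcal S$, we have $\E W^\circ_\theta\ge Lr/4-Lr/16$. Let $\Ev_i$ be the event that
\[
\|v_i(\theta)\|\le2L\ \text{ for all }\theta\in\Net\cup\mathcal S\cup\{\theta^*\},
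\qquad\frac1n\sum_jW^\circ_\theta(f^i_j)\ge\frac{Lr}8\ \text{ for all }\theta\in\mathcal S.
\]
Consider $n$ i.i.d.\ variables that are bounded by $\sqrt{n/\tau}$ in absolute value and have second moment at most $1$. By Bernstein's inequality, for $\alpha\ge1$, their average deviates from its mean by more than $\alpha\sqrt{\tau/n}$ with probability at most $2e^{-\alpha\tau/4}$. Apply this to the coordinates of $g_f$ with $\alpha=C_0/\sqrt d$. Apply it also, using \eqref{eq:Wrange}, to $(W_\theta^\circ-\ip\nu{\theta-y})/(7r)$ for $\theta\in\mathcal S$, with $\alpha=C_0/112$. Over all machines, there are at most $Cm^{d+1}$ applications, where $C$ does not depend on $C_0$. Since $\tau\ge\log(2m)$, a large $C_0$ gives $\Pr(\bigcap_i\Ev_i)\ge1-e^{-\tau}/2$.

Assume $\Ev_i$. For $\theta=\theta^*$, we have $y=\theta^*$ and $W_\theta^\circ=0$. As $\phi_i^\circ\le\hat F_i^\circ$ on $\Theta$, inequality \eqref{eq:minorant} gives $\phi_i^\circ(\theta^*)=\hat F_i^\circ(\theta^*)$, and so $\phi_i(\theta^*)=\hat F_i(\theta^*)$. Adding the heavy parts to \eqref{eq:minorant} then gives the claimed inequality on $\Net$.

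Finally, $\phi_i^\circ\ge\phi_i^\circ(\theta^*)+Lr/8$ on $\mathcal S$. Since $\phi_i^\circ$ is $2L$-Lipschitz, it is at least $\phi_i^\circ(\theta^*)+Lr/16$ on the whole sphere. By convexity, all its minimizers lie in $\Ball(\theta^*,r)$. The point $\theta^i$ is one of them, because $\phi^\circ_i(\theta^i)\le\min_\Theta\hat F_i^\circ\le\inf\phi_i^\circ$. Hence $\|\theta^i-\theta^*\|\le r$.

\section{Proof of Lemma~\ref{lem:coin}}\label{app:coin}
Reveal to the server all random seeds of the algorithm, which samples are active, and the vectors $\zeta$ of the active samples. This can only increase the total variation distance, and the revealed information has the same law under $P_j$ and $P'_j$. Given it, the signals are independent.

Fix the revealed information and a machine with $T$ active samples. Its signal $Y$ is a function of their sign vectors $X^1,\dots,X^T$, and this function does not depend on $j$. The sign vectors are uniform under $P_j$. Under $P'_j$, they have density $1+S_j$ with respect to the uniform law, where
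\[
S_j=\prod_{s=1}^T(1+\eta X^s_j)-1 .
\]
Under the uniform law, the coordinates of $S=(S_1,\dots,S_Q)$ are independent, centered, and at most $b=\eta2^T$ in absolute value. Let $A$ be an event of positive probability, and put $v=\E[S\mid A]$. Jensen's inequality and Hoeffding's lemma give
\[
\Pr(A)\,e^{\|v\|^2/b^2}\le\E\,e^{\ip vS/b^2}\le e^{\|v\|^2/(2b^2)},
\]
so $\|v\|^2\le2b^2\ln(1/\Pr(A))$.

The $\chi^2$ divergence of the law of $Y$ under $P'_j$ from its law under $P_j$ is $\chi_j^2=\E[(\E[S_j\mid Y])^2]$. Apply the last bound to the events $\{Y=y\}$. Since the entropy of $Y$ is at most $(B+1)\ln2\le2B$, we get
\[
\sum_{j=1}^Q\chi_j^2\le4^{T+1}\eta^2B .
\]
The number $\chi_j^2$ depends on the vectors $\zeta$ of this machine, whose law varies with $j$. We bound its average over these vectors by its sum over all their $2^{dT}$ possible values. The seeds and the set of active samples have the same law for every $j$. Moreover, $T$ is binomial with parameters $n$ and $1/n$, so $\E\,2^{(d+2)T}\le\exp(2^{d+2})$.

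Let $\mathrm{KL}_j$ be the Kullback--Leibler divergence of the server's observations under $P'_j$ from those under $P_j$. This divergence is at most the $\chi^2$ divergence for each signal, and it adds over the conditionally independent signals. Therefore $\sum_j\mathrm{KL}_j\le CmB\eta^2$. For large $C_2$, some $j$ has $\mathrm{KL}_j\le1/2$, and Pinsker's inequality proves the lemma.

\end{document}
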